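# A low-error PCP on the hypercube and the hardness of clustering short fingerprint vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Figueroa, Borneman and Jiang modeled DNA clone classification as the problem of partitioning $n$ binary vectors of length $L$, each with at most $p$ missing values, into the fewest groups of mutually compatible vectors. They gave a $2^p$-approximation algorithm. We prove that this ratio is optimal up to an absolute constant factor unless P = NP, even for fingerprints of essentially the least possible length. For every fixed $p\ge 47$ and $\delta>0$, achieving ratio $2^{p-47}$ is NP-hard on instances with $L\le(1+\delta)\log_2 n$.

The main ingredient is a PCP theorem with arbitrarily small constant soundness error whose constraint graph is the Boolean hypercube. An instance has one constraint on each edge of the $L$-dimensional cube, and labels have $L^{O(1)}$ bits. For every fixed $\varepsilon>0$, it is NP-hard to tell whether all edges can be satisfied or at most an $\varepsilon$ fraction of them. The proof combines a recursive algebraic test with lossless expanders and an entropy argument.

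**Keywords:** oligonucleotide fingerprinting, missing values, hardness of approximation, probabilistically checkable proofs, hypercube

## 1 Introduction

In oligonucleotide fingerprinting, a library of DNA clones is hybridized with a series of short probes, and every clone receives a vector with one entry per probe. Figueroa, Borneman and Jiang [12] reduce each entry to 0, 1 or $N$, where $N$ marks a signal that could not be read. They then ask for the fewest binary vectors that explain all the fingerprints. With at most $p$ missing values per vector, this problem is called BCMV($p$). They showed that it is NP-hard for $p\ge3$ and approximable with ratio $2^p$.

Their work leaves open whether the ratio has to grow exponentially with $p$. It also leaves open whether the hardness has anything to do with fingerprints of realistic length. Every probe costs an experiment, so few probes are used: the two data sets in [12] have about 1500 clones each, and 26 or 27 probes. The reduction in [12], in contrast, uses as many probes as clones. For fixed $p$ there are at most $2^L(L+1)^p$ distinct fingerprints of length $L$, so the extreme case is $L\approx\log_2n$.

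Short length is a serious constraint on a reduction. The instance then lies in a hypercube with polynomially many vertices, and each fingerprint relates only vertices within Hamming distance $p$. Strong inapproximability results usually start from probabilistically checkable proofs (PCPs) with small soundness error, obtained by parallel repetition [20]. But repeating a test $k$ times multiplies the distance between its queries by $k$, and each unit of distance uses up a missing value. To reach the base 2, we must reduce the error while keeping the distance fixed.

In this paper, we construct a PCP whose two queries are the ends of a uniformly random edge of a hypercube of logarithmic dimension. It has perfect completeness, any desired constant soundness error, and answers of polylogarithmic length. From it we deduce that, unless P = NP, the best polynomial-time ratio for BCMV($p$) is $\Theta(2^p)$, and that this remains true when $L\le(1+\delta)\log_2n$.

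Section 1.1 reviews earlier work, and Section 2 states the two problems and our results. Section 3 constructs the PCP. Section 4 shortens its answers, and Section 5 converts the resulting tests into fingerprint vectors. Section 6 lists some open questions.

### 1.1 Previous Related Work on Fingerprint Clustering and Structured PCPs

Figueroa et al. [13] proved that BCMV(2) is NP-hard and gave the ratio $\min(1+\ln n,\,2+p\ln L)$. Bonizzoni, Della Vedova and Dondi [7] proved that BCMV(2) is APX-hard, using vectors of linear length. This is the strongest published inapproximability result for fixed $p$ that we know of. BCMV($p$) is a special case of vertex cover in hypergraphs with edges of size at most $2^p$. The lower bounds for that problem [8, 17] do not apply directly, because their hyperedges are not subcubes.

PCPs on prescribed graphs have been obtained by routing, on de Bruijn graphs by Dinur and Meir [11] and on high-dimensional expanders by Bafna, Minzer and Vyas [5]. Both papers then reduce the error with a direct product test, which changes the constraint graph. The hypercube is a difficult host, since deleting an $\varepsilon$ fraction of its edges can split it into $2^{\varepsilon L}$ pieces. Agarwal, Kindler, Kolla and Trevisan [2] studied unique games on the hypercube and proved an integrality gap. Our constraints are not unique games.

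We borrow the following ideas.

- Recursive proof composition comes from the PCP theorem [3, 4]. Decodable proofs come from [9], and a growing number of compositions is used in [10].
- One step of our recursion combines the plane test of Raz and Safra [21] with the inner product protocol of Aaronson and Wigderson [1].
- Removing correlations by conditioning on a random set of variables appears in [19], among other places.
- The covering gadget follows [8]. Lemma 5.2 is a form of the cross-intersection lemmas of [8, 22], proved here by a coupling in the style of Marton [18].

Two theorems are used as black boxes. One is the expansion theorem of Kalev and Ta-Shma [16], which builds on [14]. The other is the hypergraph container theorem [6, 23].

## 2 The Two Problems and Their Computational Complexity

Write $Q_L$ for the hypercube on $\{0,1\}^L$ and $\mu$ for the uniform probability measure. Logarithms have base 2. Two 0-1-$N$ vectors are *compatible* if no position holds 0 in one and 1 in the other.

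**BINARY CLUSTERING WITH MISSING VALUES (BCMV($p$))**

*Instance:* $n$ distinct 0-1-$N$ vectors of length $L$, each with at most $p$ entries $N$.

*Feasible solution:* a division of the vectors into groups whose members are pairwise compatible.

*Measure:* the number of groups, to be minimized.

The completions of a vector form a subcube of $Q_L$, and pairwise intersecting subcubes have a common point. Hence the optimum is the least size of a *hitting set*, that is, a set of points meeting all the given subcubes.

**HYPERCUBE CONSTRAINT SATISFACTION (HCS)**

*Instance:* for each edge of $Q_L$, a Boolean circuit of size at most $\ell$ that reads the labels of its two ends.

*Feasible solution:* a labeling of the vertices by bit strings of a prescribed length, at most $\ell$.

*Measure:* the fraction of edges whose circuits accept, to be maximized.

The optimum of an HCS instance is its *value*. All edges are listed, so the input has length at least $2^L$.

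**Theorem 2.1** *For every $\varepsilon>0$, there is a deterministic polynomial-time reduction that maps a Boolean circuit with $K$ wires, for large $K$, to an HCS instance with $L=O(\varepsilon^{-6}\log K)$ and $\ell\le L^{O(1)}$. The value is 1 if the circuit is satisfiable and at most $\varepsilon$ otherwise. The implied constants are absolute.*

**Theorem 2.2** *For every integer $p\ge47$ and every $\delta>0$, it is NP-hard to approximate BCMV($p$) with ratio $2^{p-47}$, even on instances with $L\le(1+\delta)\log n$.*

## 3 A Proof System on the Hypercube

We prove a stronger form of Theorem 2.1, in which parts of the satisfying assignment can be compared between instances.

**Theorem 3.1** *Fix $\eta\in(0,1)$ and an integer $r\ge0$. For all large $K$ there are a power of four $L=O(\eta^{-6}\log K)$, a random* layout *$\sigma$ with at most $L^6$ values, and hash functions $H_{\sigma,y}$, $y\in Q_L$, with the following property.*

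*Let a circuit have at most $K$ wires and $r$ designated groups of wires. Write $w^i$ for the restriction of an assignment $w$ to group $i$. In time polynomial in $K$ one can build an HCS instance on $Q_L$ with $\ell\le L^{O(1)}$, and circuits of size at most $\ell$ that compute strings $\mathrm{out}^i_\sigma(y)$ from the label at $y$, such that:*

*(a) Every satisfying assignment $w$ yields a labeling that satisfies all edges and has $\mathrm{out}^i_\sigma(y)=H_{\sigma,y}(w^i)$.*

*(b) Every labeling yields, for each $\sigma$, a partial map $y\mapsto w_\sigma(y)$ to satisfying assignments, with $\mathrm{out}^i_\sigma(y)=H_{\sigma,y}(w^i_\sigma(y))$ wherever it is defined. For random $\sigma$ and $y$, the probability that $y$ lies on at least $\eta L$ satisfied edges but $w_\sigma(y)$ is undefined is at most $\eta$.*

*(c) Take two labelings, possibly for different circuits, a layout $\sigma$, and a designated group for each, of equal lengths. For at most a $1/K$ fraction of the points $y$, both maps are defined, the decoded groups differ, and their outputs are equal.*

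If more than an $\varepsilon$ fraction of the edges are satisfied, then more than an $\varepsilon/2$ fraction of the points lie on at least $\varepsilon L/2$ satisfied edges. So Theorem 2.1 follows by taking $\eta=\varepsilon/2$ and $r=0$.

### 3.1 An Outline of the Construction

An assignment is first written as a vector $z_0$ over a large field. Blocks of coordinates of the point $y$ serve as challenges. Four blocks turn $z_0$ into a shorter *summary* $z_1$, four smaller blocks turn $z_1$ into $z_2$, and so on. Only the last vector is stored at $y$. Each summary has four parts, and each part depends on just one of the four blocks. The edge constraints enforce this by comparing hashes of the parts.

When few edges are satisfied, the satisfied edges within a block form small components, and components in neighboring slices of the cube may hardly overlap. This causes two difficulties. First, the distance of a code is not enough to deduce equality of strings from equality of their hashes. We use a lossless expander, which separates all strings decoded anywhere in the cube at once. Second, the plane test needs independent challenges. We choose the four blocks from a larger pool, and show that the components defined by the pool become nearly independent after conditioning.

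### 3.2 The Construction in Detail

**Parameters.** Let $M=\lceil C/\eta^2\rceil$ for a large absolute constant $C$, and put
$$e_j=\lceil0.7^j\log K\rceil,\qquad d_j=2^{e_j},\qquad M_j=M(j+1)^2 .$$
Let $t$ be the first index with $e_t\le5\log\log K$. For large $K$ and $j<t$ we have $d_j>\log^5K$ and $d_{j+1}^3\ge5d_j^2$. Also $2^t\le\log^2K$ and $\sum_{j<t}1/e_j=o(1)$.

For $0\le j\le t$, *pool $j$* consists of $M_j^2$ *blocks*, each of $s_j=10M_je_j$ coordinates. All blocks are disjoint, and together they have $O(M^3\log K)$ coordinates. Let $L$ be the least power of four that accommodates them. Let $\mathbb F$ be a prime field of order $q$, where $2^L<q<2^{L+1}$. Reading the bits of a block as an integer identifies its values with distinct elements of $\mathbb F$.

**Layouts.** Identify the coordinates with the field of order $L$, and place the blocks by a uniformly random affine permutation. Next, choose an ordered quadruple $(\omega_j,\alpha_j,\beta_j,\gamma_j)$ of distinct blocks in each pool. We use the same letters for the values of these blocks at $y$.

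All the quadruples come from one uniform number $u\in[0,1)$. If pool $j$ has $n_j$ quadruples, we take the one numbered $\lfloor un_j\rfloor$. Each quadruple is then uniform, and there are at most $\sum_j n_j\le L^4$ outcomes. The permutation and the quadruples form the layout $\sigma$.

**Hashing.** View $g\in\mathbb F^n$ as a polynomial of degree less than $n$. With $m=2L+1$, define the linear map
$$h_\omega(g)=\big(g(\omega),g'(\omega),\dots,g^{(m-1)}(\omega)\big).$$
We set $H_{\sigma,y}=h_{\omega_0}$, viewing bit strings as vectors over $\mathbb F$.

**Summaries.** View a vector in $\mathbb F^{d^3}$ as a polynomial $T=\sum_{i,l}T_{il}(X_2)X_1^iX_3^l$ of degree less than $d$ in each variable. For a linear map $\Lambda:\mathbb F^{d^3}\to\mathbb F^k$ with $k\le d$, put
$$\Lambda_{il}(X_2)=\sum_{v<d}\Lambda(X_1^iX_2^vX_3^l)\,X_2^{d-1-v},\qquad P_{\Lambda,T}=\sum_{i,l}\Lambda_{il}T_{il}.$$
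Then $P_{\Lambda,T}$ has coefficients in $\mathbb F^k$ and degree at most $2d-2$. Its coefficient of $X_2^{d-1}$ is $\Lambda T$.

The *summary* of $T$ at $(\Lambda,\alpha,\beta,\gamma)$ has the four parts
$$P=P_{\Lambda,T},\quad a=T(\alpha,X_2,X_3),\quad b=T(X_1,\beta,X_3),\quad c=T(X_1,X_2,\gamma).$$
Each part has at most $2d^2$ field coefficients, and together they have at most $5d^2$. Writing $b_{il}$ for the coefficients of $b$, the parts satisfy the $k+2$ linear equations
$$a(\beta,\gamma)=b(\alpha,\gamma)=c(\alpha,\beta),\qquad P(\beta)=\sum_{i,l}\Lambda_{il}(\beta)\,b_{il}. \tag{1}$$

**The linear maps.** For each $\sigma$ and $y$ we define maps $\Lambda_j:\mathbb F^{d_j^3}\to\mathbb F^{k_j}$. The map $\Lambda_j$ depends only on $\omega_j$ and the chosen blocks of earlier pools.

Express the circuit by at most $K^2$ quadratic equations in $w=(w_0,\dots,w_{K-1})$, including $w_i^2=w_i$. Write them as $E_i(w,w\otimes w)=c_i$ with $E_i$ linear, numbering from zero. The map $\Lambda_0$ reads a pair $(w,W)\in\mathbb F^{K+K^2}$ from the start of its argument. With $\omega=\omega_0$, it returns the $r$ hashes $h_\omega(w^i)$ and the four numbers
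$$u_1=\sum_iw_i\omega^i,\quad u_2=\sum_lw_l\omega^{Kl},\quad u_3=\sum_{i,l}W_{il}\omega^{i+Kl},\quad u_4=\sum_iE_i(w,W)\omega^i .$$
The *initial test* requires $u_1u_2=u_3$ and $u_4=\sum_ic_i\omega^i$. Unless $W=w\otimes w$ and $w$ is a satisfying assignment, at most $K^2$ values of $\omega$ pass it.

The map $\Lambda_{j+1}$ reads from the start of its argument a quadruple $(P,a,b,c)$ in the format of a summary with $d=d_j$ and $k=k_j$. It returns, in this order:

1. the coefficient of $X_2^{d_j-1}$ in $P$;
2. the $k_j+2$ *residuals*, which are the differences between the sides of (1) at $(\Lambda_j,\alpha_j,\beta_j,\gamma_j)$;
3. the hashes $h_{\omega_{j+1}}$ of the coefficient lists of $P,a,b,c$.

Thus $k_{j+1}=2k_j+2+4m$. It follows that $k_j=O(\log^3K)$, so $k_j\le d_j$ for $j<t$, as required. We say that $P,a,b,c$ *belong to* the blocks $\omega_j,\alpha_j,\beta_j,\gamma_j$, respectively.

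**Labels and constraints.** A label contains one vector $z_t\in\mathbb F^{d_t^3}$ for every layout. From it compute $o_t=\Lambda_tz_t$, and let $o_j$ consist of the first $k_j$ entries of $o_{j+1}$. The strings $\mathrm{out}^i_\sigma(y)$ are the hashes in $o_0$. An edge is satisfied if the following hold for every layout.

- At both ends, all residuals in $o_1,\dots,o_t$ vanish and $o_0$ passes the initial test.
- If its direction lies in $\omega_t$, then $z_t$ is the same at both ends.
- If its direction lies in a block $J$ of pool $j<t$, then in $o_{j+1}$ the hash of each of the four parts that does not belong to $J$ is the same at both ends.

With the matrices $\Lambda_t$ wired in, the circuits have size $L^{O(1)}$. The whole instance can be built in time polynomial in $K$.

To prove (a), let $z_0=(w,w\otimes w)$ and let $z_{j+1}$ be the summary of $z_j$ at $(\Lambda_j,\alpha_j,\beta_j,\gamma_j)$, padding with zeros. Then $o_j=\Lambda_jz_j$ for all $j$. The vector $z_j$ depends only on pools before $j$. Within pool $j$, each part of $z_{j+1}$ depends only on its own block. Hence every edge is satisfied.

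### 3.3 Four Lemmas

Kalev and Ta-Shma [16] proved the following. If $15\le m\le n\le q$ and $q$ is prime, then every set $\mathcal S\subseteq\mathbb F^n$ satisfies
$$\big|\{(\omega,h_\omega(g)):\omega\in\mathbb F,\ g\in\mathcal S\}\big|\ \ge\ \Big(q-\tfrac{n(m+1)}2\,(q|\mathcal S|)^{1/(m+1)}\Big)|\mathcal S|. \tag{2}$$

**Lemma 3.2** *Let $4L+4\le n\le q$, and let $\mathcal S\subseteq\mathbb F^n$ have at most $2^{L+1}$ members. There are sets $\mathrm{Bad}(g)\subseteq\mathbb F$ of size at most $n^2$ such that $h_\omega(g_1)\ne h_\omega(g_2)$ whenever $g_1,g_2\in\mathcal S$ are distinct and $\omega\notin\mathrm{Bad}(g_1)\cup\mathrm{Bad}(g_2)$.*

**Proof:** We have $(q|\mathcal S|)^{1/(m+1)}\le2$. By (2), at most $2n(m+1)|\mathcal S|\le n^2|\mathcal S|$ pairs $(g,\omega)$ share their image with another pair. So some $g$ collides with other members of $\mathcal S$ for at most $n^2$ values of $\omega$. Let these values form $\mathrm{Bad}(g)$, remove $g$, and repeat. A collision between two members is recorded in the set of the one removed first. $\square$

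Now fix a labeling, and let $G$ be the graph of satisfied edges. For a block or set of blocks $I$, let $[y]_I$ be the component of $y$ formed by the edges of $G$ with directions in $I$. Let $V^*$ be the set of points of degree at least $\eta L$. Given a layout, let $V$ consist of those $y\in V^*$ with $|[y]_J|\ge d_j^{10}$ for every $j\le t$ and each of the four chosen blocks $J$ of pool $j$.

**Lemma 3.3** *The expectation of $\mu(V^*\setminus V)$ over the layout is $O(1/(\eta M))$.*

**Proof:** Consider a chosen block $J$ of pool $j$. For $y\in V^*$, the number of edges of $G$ at $y$ with directions in $J$ has mean at least $\eta s_j$. Affine permutations are 2-transitive, so its variance is at most its mean. It is therefore below $\eta s_j/2$ with probability at most $4/(\eta s_j)$.

A subgraph of a hypercube with $n$ vertices has average degree at most $\log n$ [15]. So the $J$-components with fewer than $d_j^{10}$ points have average degree at most $10e_j$. Their points of $J$-degree at least $\eta s_j/2$ have measure at most $20e_j/(\eta s_j)=2/(\eta M_j)$. Summing both bounds over the chosen blocks proves the lemma. $\square$

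Say that a function $g$ on a subset of $V$ *ignores* a block $J$ if it takes at most one value on each $J$-component. The points of a $J$-component have distinct values of $J$. This gives an estimate that we will use several times.

> **(∗)** Let $g$ ignore a chosen block $J$ of pool $j$, and associate with each value of $g$ a set of at most $B$ field elements. The points $y$ at which the value of $J$ lies in the set associated with $g(y)$ have measure at most $B\,d_j^{-10}$.

In the next lemma, $y$ is uniform on $Q_L$ and $\mathsf H$ denotes Shannon entropy.

**Lemma 3.4** *Consider a pool of $R\ge8$ blocks of size $s$. For every ordered quadruple $A$ of distinct blocks one can choose sets of blocks $U\subseteq I$ in the pool, with $A\subseteq I\setminus U$, so that the following holds. Put $Y_v=[y]_{I\setminus\{v\}}$ and $Z=([y]_I,(Y_v)_{v\in U})$. Then*
$$\mathrm{TC}_A=\sum_{v\in A}\mathsf H(Y_v\mid Z)-\mathsf H\big((Y_v)_{v\in A}\mid Z\big)$$
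*has average $O(s/R)$ over $A$.*

**Proof:** Let $f(n)$ be the average of $\mathsf H(y\mid[y]_I)$ over the sets $I$ of $n$ blocks. It is nondecreasing and lies in $[0,Rs]$. Hence $f(n)-f(n-1)\le2s$ for some $n>R/2$. Fix this $n$.

Let $\phi(k)$ be the average of $\mathsf H(Y_v\mid Z)$ over $|I|=n$, $U\subseteq I$ with $|U|=k$, and $v\in I\setminus U$. It is nonnegative and nonincreasing. Since $Y_v$ determines $[y]_I$, we have $\phi(0)=f(n)-f(n-1)\le2s$. So $\phi(k)-\phi(k+3)=O(s/R)$ for some $k\le n-4$.

For random $I,U,A$ of these sizes, the chain rule shows that the mean of $\mathrm{TC}_A$ is $\sum_{i=0}^3(\phi(k)-\phi(k+i))=O(s/R)$. The quadruple $A$ is uniform, so it suffices to take the best $I$ and $U$ for each $A$. $\square$

**Lemma 3.5** *Let $d\ge2$, and let $Y_\omega,Y_\alpha,Y_\beta,Y_\gamma$ be independent finite random variables. Suppose they determine, respectively, pairs $(\Lambda,P)$, $(\alpha,a)$, $(\beta,b)$, $(\gamma,c)$ in the format of a summary. Call a value of $\alpha$, $\beta$ or $\gamma$* light *if it has probability at most $d^{-6}$. There is a polynomial $T\in\mathbb F^{d^3}$, determined by $Y_\gamma$, such that*
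$$\Pr[\alpha,\beta,\gamma\text{ are light, (1) holds, and }P\ne P_{\Lambda,T}]\le4d^{-2}.$$

**Proof:** Throughout, we count only outcomes with light values, without renormalizing. Say that $Y_\alpha$ and $Y_\beta$ *agree* if $a(\beta,X_3)=b(\alpha,X_3)$ as polynomials. Define agreement with $Y_\gamma$ in the same way. Two different polynomials of degree less than $d$ coincide at fewer than $d$ points. So each of the three pairs has probability at most $d^{-5}$ of disagreeing while taking equal values at $(\alpha,\beta,\gamma)$.

Fix a value of $Y_\gamma$. Let $\mathcal A$ and $\mathcal B$ be the sets of values of $Y_\alpha$ and $Y_\beta$ that agree with it. Let $\kappa$ be the probability that $Y_\alpha\in\mathcal A$, $Y_\beta\in\mathcal B$, and these two disagree. Such a pair has $a(\beta,\gamma)=c(\alpha,\beta)=b(\alpha,\gamma)$. Hence $\mathbb E\kappa\le d^{-5}$.

If $\Pr[\mathcal A]<d^{-2}$, put $T=0$. The event that we are in this case and $Y_\alpha\in\mathcal A$ has probability at most $d^{-2}$.

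Otherwise, consider the members of $\mathcal A$ that disagree with a part of $\mathcal B$ of probability at most $2d^2\kappa$. By Markov's inequality, they have total probability at least $d^{-2}/2$. Since values are light, they include $d$ members with distinct values $\alpha_1,\dots,\alpha_d$ and polynomials $a_1,\dots,a_d$. Define $T$ by interpolation, so that $T(\alpha_i,X_2,X_3)=a_i$. A member of $\mathcal B$ that agrees with all $d$ of them has $b=T(X_1,\beta,X_3)$. The other members of $\mathcal B$ contribute probability at most $2d^3\,\mathbb E\kappa\le2d^{-2}$.

Finally, if $b=T(X_1,\beta,X_3)$, then (1) gives $P(\beta)=P_{\Lambda,T}(\beta)$. Both polynomials are independent of $\beta$, so this equality holds with $P\neq P_{\Lambda,T}$ with probability at most $2d^{-5}$. The total is $3d^{-2}+5d^{-5}\le4d^{-2}$. $\square$

### 3.4 Decoding a Labeling

We now prove (b) and (c). For each layout, we construct sets $V=V_t\supseteq\dots\supseteq V_0$ and functions $z_j:V_j\to\mathbb F^{d_j^3}$ such that
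$$z_j\text{ ignores }\omega_j,\qquad o_j=\Lambda_jz_j\text{ on }V_j. \tag{3}$$
The labels supply $z_t$. Every point of $V$ lies on a satisfied edge, so its residuals vanish and it passes the initial test.

Suppose $z_{j+1}$ has been constructed. Write $d=d_j$ and drop the index $j$ from the four chosen blocks. By (3), the parts $(P,a,b,c)$ of $z_{j+1}$ satisfy (1), and the coefficient of $X_2^{d-1}$ in $P$ is $o_j$. Take $Z$ and the variables $Y_v$ from Lemma 3.4, applied to pool $j$.

*Step 1: each part is a function of one variable.* For each of the four parts, apply Lemma 3.2 with $n=2d^2$ to the set of its values on $V_{j+1}$. Delete the points at which $\omega_{j+1}$ lies in the bad set of some part. Since $d_{j+1}^{10}\ge d^6$, estimate (∗) bounds the loss by $O(d^{-2})$.

Two remaining points with the same $Y_\alpha$ are joined by a path in $G$ whose directions lie in pool $j$ and outside $\alpha$. Along this path, neither $\omega_{j+1}$ nor the hash of $a$ recorded in $o_{j+1}$ changes. This is true even if the path visits deleted points. At the two ends the recorded hash is the true hash of $a$, so Lemma 3.2 shows that $a$ is the same at both.

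Thus $a$ is a function of $Y_\alpha$ on the remaining points. Likewise, $P,b,c$ are functions of $Y_\omega,Y_\beta,Y_\gamma$. Extend these functions arbitrarily to all values of the variables. Note also that $Y_v$ determines the value of block $v$ and all coordinates outside the pool. In particular, $Y_\omega$ determines $\Lambda_j$.

*Step 2: passing to independent variables.* Delete the points at which $\alpha$, $\beta$ or $\gamma$ has a value that is not light conditionally on $Z$. Given $Z$, each block has at most $d^6$ such values, and $Z$ ignores all four chosen blocks. By (∗), the loss is at most $3d^{-4}$.

Let $\rho(y)$ be the probability of the observed quadruple $(Y_\omega,Y_\alpha,Y_\beta,Y_\gamma)$ given $Z$, divided by the product of its four marginal probabilities given $Z$. Then $\mathbb E\log\rho=\mathrm{TC}_A$. Since $\mathbb E(1/\rho)\le1$, the negative part of $\log\rho$ has expectation at most 1. Delete the points with $\rho>d$. By Markov's inequality, the loss is at most $(\mathrm{TC}_A+1)/e_j$. By Lemma 3.4, its mean over layouts is $O(1/M_j)+1/e_j$.

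*Step 3: interpolation.* For each value of $Z$, apply Lemma 3.5 to the product of the four conditional marginals. This defines $T$ as a function of $Z$ and $Y_\gamma$. Since $\rho\le d$, the remaining points with $P\ne P_{\Lambda_j,T}$ have measure at most $4/d$. Delete them, call the result $V_j$, and put $z_j=T$. Both $Z$ and $Y_\gamma$ ignore $\omega$, and comparing coefficients of $X_2^{d-1}$ gives $o_j=\Lambda_jT$. This proves (3).

At the end, delete from $V_0$ the points at which $z_0$ does not begin with $(w,w\otimes w)$ for a satisfying assignment $w$. By the initial test and (∗), the loss is at most $K^{-8}$. At the remaining points, define $w_\sigma(y)=w$. Together with Lemma 3.3, the expected measure lost from $V^*$ is
$$O\Big(\frac1{\eta M}\Big)+\sum_{j<t}O\Big(\frac1{M_j}+\frac1{e_j}+\frac1{d_j}\Big)+K^{-8}\le\eta$$
for large $C$ and $K$. We only add expectations here, so the choices in different pools need not be independent. This proves (b).

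For (c), apply Lemma 3.2 with $n=K$ to all values of the two decoded groups. If the groups differ at $y$ but their hashes coincide, then $\omega_0$ lies in one of their two bad sets. By (∗), applied to each labeling separately, such points have measure at most $2K^{-8}\le1/K$. This completes the proofs of Theorems 3.1 and 2.1. $\square$

## 4 Shortening the Labels

The reduction in Section 5 needs much shorter labels. We obtain them at the cost of a fixed number of extra dimensions in each test.

**Definition 4.1** *A $D$-local system on $Q_L$ with $\Delta$ choices has one test for each $x\in Q_L$ and $c\in\{1,\dots,\Delta\}$. The test lists $D$ distinct directions. Its* corners *$x_J$, for $J\subseteq\{1,\dots,D\}$, are obtained from $x$ by flipping the directions indexed by $J$. The test applies a circuit to the labels of its corners. We require that $x\mapsto x_J$ is a bijection for every fixed $c$ and $J$. The* value *is the largest fraction of tests that a labeling can satisfy.*

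As before, $\ell$ bounds the label length and the circuit size. An HCS instance is a 1-local system with $\Delta=L$.

**Lemma 4.2** *Fix $D$ and $\eta\in(0,1)$. Consider a $D$-local system on $Q_L$ in which $\Delta$ is a power of four and $\ell$ is large. In polynomial time it can be transformed into a $(D+3)$-local system of dimension $L+2\sqrt\Delta+L'$ with $\Delta L'$ choices, where $L'=O(\log\ell)$ is a power of four. The new labels and circuits have size $(\log\ell)^{O(1)}$. Value 1 is preserved, and the value increases by at most $3\eta$.*

**Proof:** Put $r=2^D$. Apply Theorem 3.1 with a common $K=\Theta(\ell)$ to the circuit of each test, designating its $r$ input labels. This gives each test an *inner instance* on $Q_{L'}$.

Identify the choices with $\Gamma^2$, where $\Gamma$ is a binary vector space of size $\sqrt\Delta$. Introduce two groups of coordinates, each indexed by $\Gamma$. For an assignment $s$ to them, let $c(s)\in\Gamma^2$ record the sum of the indices of the ones in each group.

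The new points are the triples $(x,s,y)$ with $y\in Q_{L'}$. A label has a *proof part* and a *hash part*. The proof part is a label for $y$ in the inner instance of the test $(x,c(s))$. The hash part contains one hash for each layout.

A new choice consists of $(g_1,g_2)\in\Gamma^2$ and a direction $i$ of $Q_{L'}$. Let $s'$ be $s$ with coordinates $g_1$ and $g_2$ flipped in the respective groups. The new test uses the directions of the old test $(x,c(s))$, together with $g_1,g_2,i$. It makes two checks.

1. The proof parts at $(x,s,y)$ and at its neighbor in direction $i$ satisfy the inner edge constraint.
2. For every $J$ and every layout, the output for corner $J$ computed from the proof part at $(x,s,y)$ equals the hash stored at $(x_J,s',y)$.

The bijection property is inherited. If an old labeling satisfies all tests, we store the hashes of its labels and use Theorem 3.1(a) for the proof parts. All new tests are then satisfied.

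Conversely, suppose a labeling satisfies a fraction $\nu$ of the new tests. Fix $s'$ so that the conditional fraction is at least $\nu$. As $(g_1,g_2)$ varies, $c(s)=c(s')+(g_1,g_2)$ takes every value once. We thus obtain one labeling of the inner instance of each old test $e$, and one hash part for each pair $(x,y)$.

Call $e$ *alive* at $(\sigma,y)$ if its decoded assignment is defined there and check 2 passes. Points with fewer than $\eta L'$ satisfied inner edges contribute at most $\eta$ to $\nu$. So by Theorem 3.1(b), a random $e$ is alive at a random $(\sigma,y)$ with probability at least $\nu-2\eta$.

Each old point $x$ occurs exactly $r\Delta$ times as a corner. Given $(\sigma,y)$, its occurrences in alive tests propose labels for it. Give $x$ the most frequent proposal, and let $\beta_x$ be the fraction of its occurrences that propose something else. Two independent occurrences make different proposals with probability at least $\beta_x^2$. Both proposals match the same stored hash, so Theorem 3.1(c) gives $\mathbb E\beta_x^2\le1/K$.

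The resulting labeling therefore satisfies, in expectation, at least a fraction $\nu-2\eta-r/\sqrt K\ge\nu-3\eta$ of the old tests. $\square$

**Corollary 4.3** *Fix $\varepsilon>0$ and a power of two $q$. Circuit satisfiability reduces in polynomial time to distinguishing value 1 from value at most $\varepsilon$ for 13-local systems on $Q_L$. Here $L=\Theta(\log K)$, and the set $\Sigma$ of labels has size $o(\log\log L)$. The reduction also supplies a coloring $\chi$ of $Q_L$ with $q$ colors such that, in a random test, $\chi(x_J)$ is uniform and independent of $x_{J'}$ whenever $J\ne J'$.*

**Proof:** Apply Theorem 2.1 with error $\varepsilon/2$, and then apply Lemma 4.2 four times with $\eta=\varepsilon/24$. The number of choices remains $L(\log L)^{O(1)}$, so the dimension grows by at most a constant factor. The final labels have $(\log\log\log\log L)^{O(1)}$ bits, which gives the bound on $|\Sigma|$.

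Now replace each coordinate by $q$ copies, indexed by a binary vector space of size $q$. Project a new point to the old cube by taking the parity of each group of copies. A new test runs an old test at the projected point, using a uniformly chosen copy of each of its 13 directions. The bijection property is inherited.

Pulling back a labeling preserves its value. Conversely, choose a random copy of every coordinate and fix all other copies at random. This selects a subcube isomorphic to the old cube, and a random old test placed in it is a random new test. So the value is unchanged.

Let $\chi(x)$ be the sum of the indices of all ones in $x$. Then $\chi(x_J)-\chi(x_{J'})$ is a nonempty sum of the chosen indices. These are uniform and independent of each other. By the bijection property, they are also independent of $x_{J'}$. $\square$

## 5 From Local Tests to Fingerprint Vectors

We use the following consequence of the container theorem of Saxton and Thomason [23, Corollary 3.6], stated for complements.

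**Theorem 5.1** *For every $h\ge2$ there is a constant $c$ with the following property. Let $0<\xi,\theta\le1/2$. Consider an $h$-uniform, $\Delta$-regular hypergraph on $n$ vertices in which any two vertices lie in at most $\xi\theta^h\Delta/c$ edges. There is a family of at most $\exp(cn\theta\log(1/\theta)\log(1/\xi))$ vertex sets, each meeting all but a $\xi$ fraction of the edges, such that every set meeting all edges contains a member of the family.*

**Lemma 5.2** *Let $k\ge4$ be even, and let $\mathcal M$ be the set of maps $\Sigma\to\{1,\dots,k/2\}$. Suppose each of $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathcal M$ contains at least half of $\mathcal M$. There is a joint distribution of $f_1,\dots,f_k$, with $f_i$ uniform on $\mathcal F_i$, under which $\{a\in\Sigma: f_i(a)\ne1\text{ for all }i\}$ has expected size at most $k^3$.*

**Proof:** Generate the maps one argument at a time. Let $p_{i,a}$ be the probability that $f_i(a)=1$, given the earlier values of $f_i$. The relative entropy of $f_i$ with respect to a uniform map is at most $\ln2$. By the chain rule and Pinsker's inequality,
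$$\sum_a2\,\mathbb E(p_{i,a}-2/k)^2\le\ln2 .$$
So for each $i$, the expected number of arguments $a$ with $p_{i,a}<1/k$ is at most $k^2$. Whenever $p_{i,a}\ge1/k$ for all $i$, we can couple the $k$ conditional distributions so that some $f_i(a)$ equals 1. $\square$

### 5.1 The Fingerprint Vectors

Fix $p\ge47$. In this section we put
$$r=2^{13},\quad k=2^{p-27},\quad t=p-13,\quad c_0=\frac1{32r},\quad \varepsilon=\tfrac14(8r^2k^3)^{-r},$$
so that $2^t=2kr$. Let $q$ be a power of two that is large in terms of $p$. Take the system on $Q_L$ and the coloring $\chi$ from Corollary 4.3.

A *tag* is a pair consisting of a color and a map in $\mathcal M$. Let $W=q|\mathcal M|$ be the number of tags, and put
$$\Pi=(W+1)^{2^t},\qquad \xi=\frac1{q\Pi},\qquad m=\big\lceil c\,\xi^{-8\cdot2^t-1}\big\rceil,$$
where $c$ comes from Theorem 5.1 with $h=2^t$. Since $|\Sigma|=o(\log\log L)$, both $W$ and $m$ are $(\log L)^{o(1)}$.

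The *inner cube* $Q_{tm}$ has $n_1=2^{tm}=L^{o(1)}$ points. Divide its coordinates into $t$ groups of size $m$. A *box* is a $t$-dimensional subcube with one direction in each group. The *type* of a point is the vector of its $t$ group parities. Every box contains exactly one point of each type.

A *pattern* assigns to each type either a tag or a blank, so there are $\Pi$ patterns. A pattern *forces* a test $e$ if the following holds: for every tuple of labels $(a_J)_J$ accepted by $e$, there is a $J$ such that the pattern contains a tag $(\chi(x_J),f)$ with $f(a_J)=1$.

Let $\lambda$ assign a tag to every point of the inner cube. Each box then displays a pattern without blanks. Define the instance $F_\lambda$ to consist of the subcubes $e\times C$ of $Q_L\times Q_{tm}$, where $e$ is the subcube of a test and $C$ is a box whose pattern forces that test. Each has dimension $13+t=p$.

Suppose a labeling $a$ satisfies all tests. Select the point $(x,y)$ whenever $\lambda(y)=(\chi(x),f)$ with $f(a(x))=1$. By the definition of forcing, the selected points hit $F_\lambda$. Averaged over all $\lambda$, their measure is
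$$2/(kq). \tag{4}$$

### 5.2 Small Hitting Sets Give Good Labelings

**Lemma 5.3** *If the system has value at most $\varepsilon$, then for at least half of the assignments $\lambda$, every hitting set of $F_\lambda$ has measure greater than $c_0/q$.*

**Proof:** *Step 1: balanced assignments.* The boxes form a $2^t$-uniform hypergraph of degree $m^t$, in which two points lie in at most $m^{t-1}$ boxes. Apply Theorem 5.1 with $\theta=\xi^8$. For large $q$, we obtain a family $\mathcal H$ of at most $\exp(\xi^7n_1)$ sets.

For a tag $\tau$, a *$\tau$-set* is a set of the form
$$\bigcup_\pi\{y\in H_\pi:\ \pi\text{ assigns }\tau\text{ to the type of }y\}, \tag{5}$$
where $\pi$ ranges over patterns and each $H_\pi$ is empty or belongs to $\mathcal H$. Put $\mu_\tau(A)=W\mu(A\cap\lambda^{-1}(\tau))$, so that the average of $\mu_\tau(A)$ over $\tau$ is $\mu(A)$.

Call $\lambda$ *balanced* if $\mu_\tau(A)\ge\mu(A)-\xi$ for every $\tau$ and every set $A$ obtained from a $\tau$-set by removing at most $1/\xi$ other $\tau$-sets. There are at most $W\exp(4\xi^5n_1)$ pairs $(\tau,A)$. By Hoeffding's inequality and $W\le1/\xi$, a random $\lambda$ fails for a given pair with probability at most $\exp(-2\xi^4n_1)$. So at least half of all $\lambda$ are balanced.

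Fix a balanced $\lambda$, and suppose that $S$ hits $F_\lambda$ and $\mu(S)\le c_0/q$. Write $S_x=\{y:(x,y)\in S\}$. For a test $e$, write $S_e=\bigcup_JS_{x_J}$.

*Step 2: sets attached to tests.* Let $\pi$ force $e$. Consider the points $y$ such that either $y\in S_e$, or $\pi$ assigns to the type of $y$ a tag different from $\lambda(y)$. These points meet every box, because a box $C$ that matches all tags of $\pi$ has $e\times C\in F_\lambda$. They therefore contain some $H_{e,\pi}\in\mathcal H$.

Let $H_{e,\tau}$ be the $\tau$-set (5) formed from the sets $H_{e,\pi}$, using the empty set when $\pi$ does not force $e$. By construction,
$$H_{e,\tau}\cap\lambda^{-1}(\tau)\subseteq S_e. \tag{6}$$

*Step 3: sets attached to points.* For each $x$ and $\tau$, build a set $B_{x,\tau}$ greedily, starting from the empty set. As long as there is a test $e$ for which $A=H_{e,\tau}\setminus B_{x,\tau}$ satisfies
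$$\mu(A)\ge\xi\quad\text{and}\quad\mu_\tau(A\cap S_x)\ge\mu(A)/2,$$
add $A$ to $B_{x,\tau}$. The added sets are disjoint. So there are at most $1/\xi$ steps, and
$$\mu(B_{x,\tau})\le2\mu_\tau(S_x). \tag{7}$$

When the process has stopped, consider a test $e$, a corner $x_J$, and $A=H_{e,\tau}\setminus B_{x_J,\tau}$. If $\mu(A)\ge\xi$, then balance and (6) give
$$\mu(A)-\xi\le\mu_\tau(A)\le\mu(A)/2+\sum_{J'\ne J}\mu_\tau(S_{x_{J'}}).$$
In either case, $\mu(A)\le2\xi+2\sum_{J'\ne J}\mu_\tau(S_{x_{J'}})$.

Now take $e$ at random, and let $\tau=(\chi(x_J),f)$ with $f$ uniform in $\mathcal M$. By Corollary 4.3, $\tau$ is uniform and independent of $x_{J'}$ for each $J'\ne J$. Therefore
$$\mathbb E\,\mu(H_{e,\tau}\setminus B_{x_J,\tau})\le2\xi+2rc_0/q. \tag{8}$$

*Step 4: lists of labels.* Choose a random box $C$, and let $y_u$ be its point of type $u$. This point is uniform among the points of that type. Put
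$$\mathcal F_{x,u}=\{f\in\mathcal M:\ y_u\notin B_{x,(\chi(x),f)}\}.$$
Call $u$ *open* for $x$ if $\mathcal F_{x,u}$ contains at least half of $\mathcal M$. By (7), the average over $x,u,C$ of the fraction of maps outside $\mathcal F_{x,u}$ is at most $2q\mu(S)\le2c_0$. So a random type fails to be open with probability at most $4c_0$.

Divide the types into $r$ classes of size $2k$, indexed by $J$. Call $(x,J)$ *open* if at least $k$ types in class $J$ are open for $x$. A random pair fails to be open with probability at most $8c_0$.

For each open pair, select $k$ open types $u$ in its class, and draw maps $f_u\in\mathcal F_{x,u}$ using Lemma 5.2. Let $\mathrm{List}(x,J)$ consist of the labels that none of these maps sends to 1. These choices do not refer to any test.

Now choose a random test $e$. Each of its corners is uniform. So with probability at least $1-8rc_0-1/8=5/8$, all pairs $(x_J,J)$ are open and all their lists have size at most $8rk^3$.

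Suppose this happens, but $e$ accepts no tuple from $\prod_J\mathrm{List}(x_J,J)$. For every $J$, give each type $u$ selected for $(x_J,J)$ the tag $(\chi(x_J),f_u)$, and leave the other types blank. The resulting pattern $\pi$ forces $e$. The box $C$ either misses $H_{e,\pi}$, or meets it at a blank type, or meets it at a tagged type. Accordingly, one of the following events occurs.

1. The box $C$ misses $H_{e,\pi'}$ for some pattern $\pi'$ that forces $e$. This has probability at most $\Pi\xi=1/q$.
2. The box $C$ meets $S_e$. This has probability at most $2^trc_0/q$.
3. For some $J$ and some type $u$ selected for $(x_J,J)$, with tag $\tau$, we have $y_u\in H_{e,\tau}\setminus B_{x_J,\tau}$. Given $e$ and $C$, any particular map is drawn for $u$ with probability at most $2/|\mathcal M|$. By (8), this event has probability at most $2^{t+1}r(2\xi+2rc_0/q)$.

For large $q$, these probabilities add up to at most $1/8$. So with probability at least $1/2$, the test accepts a tuple from lists of size at most $8rk^3$.

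Finally, let each $x$ independently choose a random $J$ and a random label from $\mathrm{List}(x,J)$, taking any label if that list is undefined or empty. The expected fraction of satisfied tests is at least $\frac12(8r^2k^3)^{-r}>\varepsilon$. This contradicts the assumption on the value. $\square$

**Proof of Theorem 2.2:** There are $W^{n_1}=2^{L^{o(1)}}$ assignments $\lambda$. Take the union of all the instances $F_\lambda$, appending to each vector a binary name for its $\lambda$. Vectors with different names are incompatible, so the optima add. The construction is deterministic, takes polynomial time, and produces vectors of length $L_1=O(\log K)$.

Put $T=\frac2{kq}\,2^Ln_1W^{n_1}$. If the original circuit is satisfiable, the optimum is at most $T$ by (4). Otherwise, Lemma 5.3 shows that it exceeds
$$\frac{c_0}{2q}\,2^Ln_1W^{n_1}=\frac{k}{128r}\,T=2^{p-47}\,T .$$

It remains to adjust the length. We may assume that the instance is nonempty, since otherwise the circuit is known to be satisfiable. Take $2^b$ copies with $b=\lceil L_1/\delta\rceil$, distinguished by $b$ further positions. The size remains polynomial and the gap is unchanged. There are now $n\ge2^b$ distinct vectors, of length $L_1+b\le(1+\delta)\log n$. $\square$

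## 6 Concluding Remarks

Unless P = NP, the $2^p$-approximation of [12] can be improved by at most an absolute constant factor, even on very short fingerprints. We have not optimized the constant $2^{47}$. Theorem 2.2 says nothing about small $p$, including the averages of about four missing values reported in [12], and the exact threshold on short fingerprints remains to be found.

Two questions concern Theorem 2.1. Its labels have $L^{O(1)}$ bits, and we do not know whether constant-size labels suffice when the test is a uniformly random edge. The optimal dependence of $L$ on $\varepsilon$ is also unknown. Exhaustive search in subcubes of dimension $\lfloor\varepsilon L\rfloor+1$ decides the gap problem. So under the Exponential Time Hypothesis, the factor $\varepsilon^{-6}$ cannot be reduced below order $\varepsilon^{-1}$.
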